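# Short-Range Lattice Models Are Exact Hierarchical Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical normalizing flows generate a lattice field one scale at a time with local invertible maps, and their identifiability theory concerns hierarchies that fit the data exactly. We ask whether an interacting lattice model has such a hierarchy at all. Counting variables suggests that it does not, since a bounded number of coarse values must carry what an ever larger region transmits through its boundary. We show that, with cells of a fixed size, it does. Every regular real-analytic nearest-neighbor model in dimension $d\ge2$, including $\phi^4$ theory at its critical point, is fitted exactly with one real-analytic disentangler and one real-analytic decimator per level, acting on cells of side four. One sequence of levels serves all lattice sizes, and the range of the coarse Hamiltonians never grows. Larger cells accommodate any finite range or, for planar nearest-neighbor models, exact lattice symmetry. Two converses delimit the result. For translation-invariant quadratic couplings, finite range is necessary, which excludes the usual continuous relaxation of the Ising model, although another relaxation is fitted exactly. For correlated stationary Gaussian fields, the block maps cannot all be bi-Lipschitz, so even the free field has an exact hierarchy but no linear one.

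## 1 Introduction

A real-space renormalization group (RG) step in two or more dimensions usually destroys locality. It generates couplings at all distances, and the coarse measure may have no quasilocal Hamiltonian (van Enter et al., 1993). Hierarchical normalizing flows replace the fixed coarse-graining rule by a learned local bijection, whose discarded outputs should be independent noise (Li & Wang, 2018; Hu et al., 2022). Anonymous (2027) develops an identifiability theory for these flows. Its sufficiency and uniqueness theorems assume that the hierarchy fits the data exactly, but it does not establish that any interacting model meets this assumption.

There is reason to doubt that one does. In a nearest-neighbor model, a box of side $s$ interacts with its exterior through about $s^{d-1}$ variables. In a hierarchy, the dependence between the box and distant regions passes through a number of variables that does not grow with $s$. Accordingly, known exact transport decompositions of Markov fields use maps whose dimension grows with the separators of the graph (Spantini et al., 2018). Known local multiscale flows are approximate and use windows that grow with the required accuracy (Masuki & Ashida, 2026). Appendix A discusses earlier work in more detail.

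We show that this count is misleading. An interaction among several groups of variables is a countable mixture of product weights, and a single real variable in each group can record the mixture label. This can be arranged with positive real-analytic weights and reached by an invertible change of variables, which is what a disentangler needs.

### 1.1 Contributions

**Exact hierarchies with cells of fixed size.** We construct them for every regular finite-range model, in every dimension $d\ge2$ and at every coupling. No mixing condition or small parameter is used. For nearest-neighbor models in the plane, $4\times4$ cells suffice.

**A closed RG flow.** In that case every coarse Hamiltonian consists of free-field bonds and one function of four real variables.

**Matching obstructions.** A summable quadratic coupling admits exact hierarchies of bounded size if and only if it has finite range. A stationary Gaussian field with such a coupling admits bi-Lipschitz ones only if it is white noise.

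## 2 Setting

**Hierarchies.** Let $x$ be a real field on the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $L$ a power of two. Fix a power of two $k$ and group the sites into *patches*, cubes of side $k$, each carrying $m=k^d$ numbers. Put $B=\{0,1\}^d$. On the lattice of patches, the *aligned cells* are the sets $2j+B$ and the *offset cells* are the sets $2j+\mathbf 1+B$. A cell is thus a cube of $(2k)^d$ sites.

A *layer* applies one *block map*, a $C^1$ diffeomorphism of $(\mathbb R^m)^B$, to all cells of one of the two partitions. A *level* has three steps:

1. A *disentangler* layer acts on the offset cells.
2. A *decimator* layer acts on the aligned cells.
3. An orthogonal Haar transform splits each aligned cell into a *coarse value* in $\mathbb R^m$ and $(2^d-1)m$ *latent values*.

The coarse values of level $\ell$ are the patches of the next field $x_{\ell+1}$. When a single cell remains, a *coarsest block* turns all of it into latent values. The hierarchy is *exactly fitting* if all latent values together are i.i.d. standard normal.

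For $d=2$ this is the layout of Anonymous (2027, Appendix D.9) for fields with $m$ components. The scalar experiments there have $k=1$, and RG-Flow (Hu et al., 2022) has $k=2$.

**Lattice models.** A *model* is a Hamiltonian $H$ obtained by summing all translates of finitely many real-analytic terms, each depending on finitely many sites. Its density is proportional to $e^{-H}$. Its *range* $\rho\ge1$ bounds the sup-norm diameter of every term. It is *nearest-neighbor* if every term depends on one site or one bond. It is *regular* if two conditions hold:

- The weight $e^{-H}$ is integrable on every torus with $L>2\rho$.
- For every cube $\Delta\subset\mathbb Z^d$, the partition function $Z_\Delta=\int e^{-H_\Delta}\,dx_\Delta$ is finite and real-analytic in the exterior values. Here $H_\Delta$ is the sum of the terms that meet $\Delta$.

Lattice $\phi^4$ theory is regular at every mass and every positive quartic coupling, and so is the massive free field. In both cases $Z_\Delta$ is an analytic factor times an everywhere finite Laplace transform.

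**Fitting every size.** A sequence of levels *fits a model at every size* if, for each $L\ge2k$, its first $\log_2(L/k)-1$ levels followed by a real-analytic coarsest block form an exactly fitting hierarchy. Only the coarsest block may depend on $L$.

## 3 Existence of exact hierarchies

The proofs for this section are in Appendix B.

**Theorem 1 (Nearest-neighbor models).** *Let $H$ be a regular nearest-neighbor model.*

*(a) Some sequence of real-analytic levels with $k=2$ fits $H$ at every size. For $\ell\ge1$, the field $x_\ell$, read as a scalar field on the torus of side $L/2^\ell$, has Hamiltonian*
$$H_\ell(x)=\sum_{\text{patches }P}\mathcal V_\ell(x|_P)+\frac12\sum_{\substack{\text{bonds }ij\text{ joining}\\ \text{two patches}}}(x_i-x_j)^2, \tag{1}$$
*where $\mathcal V_\ell$ is a real-analytic function of $2^d$ variables that does not depend on $L$.*

*(b) Let $d=2$ and $H=\sum_i\Phi_0(x_i)+\sum_{\langle ij\rangle}\Phi_1(x_i,x_j)$, with $\Phi_0,\Phi_1$ even and $\Phi_1$ symmetric. Then some sequence of real-analytic levels with $k=4$ fits $H$ at every size, with all block maps odd and equivariant under the rotations and reflections of the $8\times8$ cell.*

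The construction rests on one identity. Let $y_r$, $r\in B$, be groups of variables. For every positive continuous function $V$ there are positive real-analytic functions $a_r$ with
$$V\big((y_r)_{r\in B}\big)=\int_{\mathbb R^B}\exp\Big(-\frac12\sum_{r\sim r'}(u_r-u_{r'})^2\Big)\prod_{r\in B}a_r(u_r,y_r)\,du, \tag{2}$$
where $r\sim r'$ runs over the edges of the cube $B$.

The disentangler changes only the central variables $u$ of its cell, and gives them the conditional law displayed in (2). Afterwards, different aligned cells interact only through the $u_r$. The decimator keeps these and turns everything else into noise. The resulting model is of the same kind, so the step can be repeated.

**Theorem 2 (Finite range).** *There is a constant $C_d$ such that every regular model of range $\rho$ is fitted at every size by a sequence of real-analytic levels, for each patch size $k\ge C_d\rho$.*

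Each level still has a single disentangler. The first $d$ levels reduce the model to one in which only adjacent patches interact.

**Discrete spins.** Give each Ising spin a patch $x_i\in\mathbb R^{2^d}$, and label $2d$ of its components $x_i^e$ by the directions $e=\pm e_1,\dots,\pm e_d$. For $\beta>0$, set $\eta=\sqrt{3\beta/2}$ and
$$w(x)=\prod_i e^{-|x_i|^2/2}\cosh\Big(\eta\sum_e x_i^e\Big)\prod_{i,a}\exp\Big(\tfrac12\,x_i^{e_a}x_{i+e_a}^{-e_a}\Big). \tag{3}$$

**Corollary 3 (Ising model).** *Some sequence of real-analytic levels with $k=2$ fits the weight (3) at every size. Given $x$, draw spins independently with probabilities proportional to $\exp(\eta s_i\sum_e x_i^e)$. These spins have exactly the Ising distribution at inverse temperature $\beta$.*

## 4 Obstructions to an exact fit

The negative results allow a larger class. A hierarchy has *size $(k,D)$* if it has patch size $k$ and at most $D$ layers per level. Its block maps may depend on $L$ and on the cell. Let $J:\mathbb Z^d\to\mathbb R$ be even and summable, let $J_L$ be its periodization, and consider
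$$H(x)=\sum_iW(x_i)+\frac12\sum_{i,j}J_L(i-j)\,x_ix_j. \tag{4}$$
We take $W$ real-analytic and $e^{-H}$ integrable for every $L$. The proofs are in Appendix C.

**Theorem 4 (Finite range is necessary).** *For the model (4), the following are equivalent:*

1. *For some $(k,D)$, exactly fitting hierarchies of size $(k,D)$ exist for infinitely many $L$.*
2. *$J$ has finite support.*
3. *Some sequence of real-analytic levels fits the model at every size.*

The relaxation of the planar Ising model used by Li & Wang (2018) and Anonymous (2027), due to Zhang et al. (2012), has the form (4). Its coupling has Fourier transform $[\beta(\alpha+2\cos p_1+2\cos p_2)]^{-1}$ with $\alpha>4$, which is not a trigonometric polynomial. Hierarchies of a given size therefore fit it exactly for at most finitely many $L$. By Corollary 3, this obstruction comes from the relaxation and not from the Ising model.

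**Theorem 5 (Unbounded distortion is necessary).** *In (4), let $W=0$, let the Fourier transform of $J$ be positive, and let $J(i)\ne0$ for some $i\ne0$. For each $(k,D)$ and all sufficiently large $L$, no hierarchy of size $(k,D)$ with bi-Lipschitz block maps is exactly fitting.*

The variable count of Section 1 is therefore correct for Gaussian data and bi-Lipschitz maps, linear maps included. The massive free field satisfies the hypotheses of both Theorem 1 and Theorem 5.

## 5 Discussion

Exact fit is attainable for the standard short-range lattice models, critical or not, once cells are slightly larger than $2\times2$. Growing the lattice can be exact as well: passing from $L$ to $2L$ keeps every existing level, adds one, and replaces the coarsest block. The added level is constructed from the last coarse Hamiltonian without further data.

**Limitations.** Our existence results do not cover scalar $2\times2$ cells, the case $k=1$. We prove no bound on the network size or numerical precision needed to approximate the block maps, and Theorem 5 shows that some degeneracy is unavoidable. We do not show that the maps admit straight flows or minimize kinetic energy, so we do not verify all hypotheses of the uniqueness theorem of Anonymous (2027). The levels also depend on $\ell$. Whether a critical finite-range model can be an exact fixed point of a single level remains open.

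## References

- Anonymous. Hierarchical normalizing flows for interpretable scale-wise extrapolation. Submitted to ICLR, 2027.
- Y.-H. Chen. Renormalization group and long-range conditional mutual information in hierarchical models. arXiv:2609.02141, 2026.
- G. Evenbly and G. Vidal. Tensor network renormalization. *Phys. Rev. Lett.* 115:180405, 2015.
- R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Amer. Math. Soc.* 255:403–414, 1979.
- W. Hackbusch. A sparse matrix arithmetic based on H-matrices. Part I. *Computing* 62:89–108, 1999.
- H.-Y. Hu, D. Wu, Y.-Z. You, B. Olshausen, and Y. Chen. RG-Flow: a hierarchical and explainable flow model based on renormalization group and sparse prior. *Mach. Learn.: Sci. Technol.* 3:035009, 2022.
- T. Kennedy and S. Rychkov. Tensor RG approach to high-temperature fixed point. *J. Stat. Phys.* 187:33, 2022.
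- P. M. Lenggenhager, D. E. Gökmen, Z. Ringel, S. D. Huber, and M. Koch-Janusz. Optimal renormalization group transformation from information theory. *Phys. Rev. X* 10:011037, 2020.
- M. Levin and C. P. Nave. Tensor renormalization group approach to two-dimensional classical lattice models. *Phys. Rev. Lett.* 99:120601, 2007.
- C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Trans. Inf. Theory* 63:6329–6343, 2017.
- S.-H. Li and L. Wang. Neural network renormalization group. *Phys. Rev. Lett.* 121:260601, 2018.
- T. Marchand, M. Ozawa, G. Biroli, and S. Mallat. Multiscale data-driven energy estimation and generation. *Phys. Rev. X* 13:041038, 2023.
- K. Masuki and Y. Ashida. Renormalization group flow matching for scalable local generative modeling. arXiv:2608.23696, 2026.
- J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120:286–294, 1965.
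- Á. Pelayo and X. Tang. Moser stability for volume forms on noncompact fiber bundles. arXiv:1607.03800, 2016.
- S. Sang, Y. Zou, and T. H. Hsieh. Mixed-state quantum phases: renormalization and quantum error correction. *Phys. Rev. X* 14:031044, 2024.
- A. Spantini, D. Bigoni, and Y. Marzouk. Inference via low-dimensional couplings. *J. Mach. Learn. Res.* 19(66):1–71, 2018.
- P. Suppes and M. Zanotti. When are probabilistic explanations possible? *Synthese* 48:191–199, 1981.
- A. C. D. van Enter, R. Fernández, and A. D. Sokal. Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* 72:879–1167, 1993.
- G. Vidal. Entanglement renormalization. *Phys. Rev. Lett.* 99:220405, 2007.
- F. Witteveen and M. Walter. Bosonic entanglement renormalization circuits from wavelet theory. *SciPost Phys.* 10:143, 2021.
- Y. Zhang, Z. Ghahramani, A. Storkey, and C. Sutton. Continuous relaxations for discrete Hamiltonian Monte Carlo. *NeurIPS*, 2012.

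## A Related work

**Local representations of lattice measures.** Spantini et al. (2018) factor exact transport maps along decompositions of a Markov graph. On a lattice, the separators involved have order $L^{d-1}$ vertices. The maps of Theorem 1(a) have $4^d$ variables. Assuming quasi-locality along the RG flow, Masuki & Ashida (2026) obtain Wasserstein error $\varepsilon$ with windows of side $O(\log(L/\varepsilon))$ in units of the running scale. Wavelet constructions give further approximations (Witteveen & Walter, 2021; Marchand et al., 2023). Theorems 1 and 2 have zero error and fixed windows, with hypotheses on the microscopic model only. They give no efficient algorithm.

**Lossless coarse graining.** Lenggenhager et al. (2020) relate the retention of all mutual information to short-ranged coarse Hamiltonians. Sang et al. (2024) and Chen (2026) study locally reversible RG schemes. Their exact examples include chains, the thermal toric code and hierarchical models. Our construction supplies such a scheme for general short-range models, using real-valued coarse variables.

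**Origins of the ingredients.** Tensor renormalization keeps interactions between neighbors by enlarging the bond space, to infinite dimension if necessary (Levin & Nave, 2007; Evenbly & Vidal, 2015; Kennedy & Rychkov, 2022). We borrow that idea and realize it by a diffeomorphism in a fixed number of variables. Mixtures of products over one discrete latent variable appear in Suppes & Zanotti (1981) and, for continuous densities, in Li & El Gamal (2017). Lemma B.4 is a positive real-analytic counterpart. Lemma B.1 is an analytic, equivariant version on $\mathbb R^n$ of the theorems of Moser (1965) and Greene & Shiohama (1979), proved by Moser's method. Pelayo & Tang (2016) treat smooth families. Appendix C uses the causal cones of entanglement renormalization (Vidal, 2007) and a low-rank property familiar from hierarchical matrices (Hackbusch, 1999).

## B Proofs for Section 3

Appendix B.1 fixes notation and Appendix B.2 proves three preliminary lemmas. Appendix B.3 proves the identity (2), Appendix B.4 builds one level, and Appendix B.5 deduces the results.

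### B.1 Notation

"Analytic" means real-analytic, and $\gamma$ is the standard normal density in any dimension. A *weight* is an unnormalized density. A map *carries* $w$ to $w'$ if it pushes the measure $w\,dx$ forward to $w'\,dx$.

The patch $2j+\mathbf 1+r$ has *position* $r\in B$. It lies in the offset cell with index $j$ and in the aligned cell with index $j+r$. Hence each aligned cell contains one patch of each position. Two adjacent patches always share an aligned or an offset cell.

We split a patch of position $r$ as $(u_r,y_r)$ with $u_r\in\mathbb R^\nu$, and write $u=(u_r)_r$ and $y=(y_r)_r$. Two cases are treated together. Each has a group $G$, a $G$-invariant quadratic form $q\ge0$ in $u$, and a nonzero vector $t$ with $q(t)=0$.

**Plain case.** Here $\nu=1$, $G$ is trivial, $q(u)=\frac12\sum_{r\sim r'}(u_r-u_{r'})^2$ and $t=(1,\dots,1)$.

**Symmetric case.** Here $d=2$ and $k=\nu=4$. The group $G=D_4\times\{\pm1\}$ acts on square arrays by rotations, reflections and sign. The variable $u$ is the central $4\times4$ block of the offset cell, and $u_r$ is its quadrant in patch $r$. Eight bonds join different quadrants: four *inner* bonds around the central plaquette and four *outer* bonds. Set
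$$q(u)=\frac12\sum_{ij\text{ inner}}(u_i-u_j)^2+\frac12\sum_{ij\text{ outer}}(u_i+u_j)^2.$$
Let $t$ equal $1$ on the central plaquette, $(s,-s)$ on the $s$-th outer bond for $s=1,\dots,4$, and $0$ at the four corners.

An element $g\in G$ moves patch $r$ to a position $g(r)$ and acts on its array of values by $g$. This holds for symmetries about the center of either kind of cell. A family of functions $(a_r)$ is *equivariant* if $a_{g(r)}\circ g=a_r$. Its product over either kind of cell is then $G$-invariant.

In both cases $q$ is a sum of terms that each involve two adjacent patches.

### B.2 Preliminary lemmas

**Lemma B.1 (Analytic transport).** *Let $w(u,\theta)$ be positive and analytic on $\mathbb R^n\times\mathbb R^l$, with $n\ge2$. Suppose that $Z(\theta)=\int w\,du$ is finite and analytic. Then an analytic diffeomorphism $(u,\theta)\mapsto(\Psi_\theta(u),\theta)$ carries $w$ to $\gamma(u)Z(\theta)$. It commutes with every pair of orthogonal maps of $u$ and $\theta$ that preserves $w$.*

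*Proof.* Dividing by $Z$, we may assume $Z=1$. We first match the masses of balls and then move mass along spheres.

The ball of radius $s$ has mass $M(s,\theta)^n$, where
$$M(s,\theta)=s\Big(\int_{|v|\le1}w(sv,\theta)\,dv\Big)^{1/n}.$$
This function is analytic on $\mathbb R\times\mathbb R^l$ and odd in $s$. It satisfies $\partial_sM>0$ and maps $\mathbb R$ onto $(-1,1)$ for each $\theta$. Let $M_\gamma$ be the same function for $\gamma$. By oddness, $M_\gamma^{-1}(M(s,\theta))=s\,h(s^2,\theta)$ with $h$ positive and analytic. Thus $u\mapsto u\,h(|u|^2,\theta)$ is a diffeomorphism of $\mathbb R^n$, jointly analytic in $(u,\theta)$. It carries $w$ to a positive analytic density $w_0$ that gives every centered ball the same mass as $\gamma$ does. So $f=w_0-\gamma$ has mean zero on every centered sphere.

Haar-almost every $O\in SO(n)$ has no eigenvalue $-1$. Its principal logarithm $\Omega$ is then skew-symmetric, with norm less than $\pi$. Suppressing $\theta$, define
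$$X(u)=-\int_{SO(n)}\int_0^1f(e^{s\Omega}u)\,\Omega u\;ds\,dO.$$
The integrand is analytic in $(u,\theta,s,\Omega)$, and $(s,\Omega)$ stays in a compact set. Hence $X$ is analytic. It is tangent to spheres because $u\cdot\Omega u=0$. Since $\operatorname{tr}\Omega=0$, the divergence of $f(e^{s\Omega}u)\Omega u$ is $\partial_s[f(e^{s\Omega}u)]$. As $SO(n)$ is transitive on spheres,
$$\operatorname{div}X=f(u)-\int f(Ou)\,dO=f(u).$$

Put $w_s=(1-s)w_0+s\gamma$ and $v_s=X/w_s$. Then $\partial_sw_s+\operatorname{div}(w_sv_s)=0$. The flow of $v_s$ preserves spheres, so it exists for $0\le s\le1$. It is analytic in $(u,\theta)$ and carries $w_0$ to $\gamma$.

Both steps commute with the stated symmetries, because orthogonal conjugation preserves Haar measure and commutes with the principal logarithm. ∎

**Lemma B.2 (Laplace transforms).** *If the Laplace transform $\int e^{u\cdot\tau}\mu(d\tau)$ of a positive measure is finite for almost every $u\in\mathbb R^n$, it is finite everywhere and analytic. The same holds for a Gaussian mixture $\sum_jc_j\gamma(u-\tau_j)$ with $c_j\in[0,\infty]$.*

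*Proof.* The set where the transform is finite is convex and has full measure, so it is $\mathbb R^n$. On a complex neighborhood of any real cube, $|e^{u\cdot\tau}|$ is bounded by the sum of its values at the vertices of a larger real cube. The transform is therefore entire. A Gaussian mixture is $e^{-|u|^2/2}$ times such a transform. ∎

The next lemma says that $q$ penalizes patches that disagree about a label.

**Lemma B.3 (Agreement of labels).** *The map $g\mapsto gt$ is injective. If vectors $t^{(r)}\in Gt\cup\{0\}$, $r\in B$, are not all equal, then $q\big((t^{(r)}_r)_r\big)>0$.*

*Proof.* In the plain case this is connectedness of the cube.

In the symmetric case, the central values of $gt$ determine the sign of $g$. The group $D_4$ acts simply transitively on the eight endpoints of outer bonds, and $t$ takes distinct values there. So the sign and the value of $gt$ at any one endpoint determine $g$.

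Suppose that $q$ vanishes on the mixed vector. The inner bonds force the $t^{(r)}$ to be all zero, or all nonzero with the same sign. In the second case, let $ij$ be the outer bond from quadrant $r$ to quadrant $r'$. Since also $q(t^{(r')})=0$, we have $t^{(r)}_i=-t^{(r')}_j=t^{(r')}_i$. Hence $t^{(r)}=t^{(r')}$ for all adjacent $r,r'$. ∎

### B.3 Decoupling

**Lemma B.4 (Decoupling identity).** *Let $V(y)$ be positive, continuous and $G$-invariant. There is an equivariant family of positive analytic functions*
$$a_r(u_r,y_r)=\sum_{j=1}^\infty\gamma(u_r-\tau_{j,r})\,f_{j,r}(y_r),\qquad f_{j,r}>0, \tag{5}$$
*such that $\int e^{-q(u)}\prod_ra_r(u_r,y_r)\,du=V(y)$ for every $y$.*

*Proof.* We exhaust $V$ from below by Gaussians in $y$, giving each a distant label in $u$.

*Reduction to $V\ge1$.* Choose an entire function $E\ge1$ on $[0,\infty)$ such that $E(s)\ge1/V(y)$ whenever $\max_r|y_r|^2\le s$. The series $C+\sum_{j\ge1}(s/j)^{n_j}$ works if $C$ is large and the integers $n_j$ increase fast enough. Then $V\prod_rE(|y_r|^2)\ge1$. It suffices to treat this function and afterwards divide each $a_r$ by $E(|y_r|^2)$. So assume $V\ge1$.

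*Atoms.* An *atom* is a tuple $(c,\sigma,b,\tau)$, with $c,\sigma>0$, $b$ a value of $y$, and $\tau$ a value of $u$. It contributes to $a_r$ the function
$$c^{1/|B|}\,e^{-|y_r-b_r|^2/\sigma^2}\,\gamma(u_r-\tau_r).$$
For a finite set of atoms, let $I(y)=\int e^{-q}\prod_ra_r\,du$. Expanding the product gives one term for each choice of an atom $\alpha_r$ at each position $r$. This term is a bounded function of $y$ times $K\big((\tau^{\alpha_r}_r)_r\big)$, where
$$K(\tau)=\int\gamma(u)\,e^{-q(u+\tau)}\,du.$$
Since $\sqrt q$ is a seminorm, $K(\tau)=K(0)$ when $q(\tau)=0$. By dominated convergence, $K(\tau)\to0$ as $q(\tau)\to\infty$.

*Adding one orbit.* Given a finite set of atoms, add the atoms $(c/K(0),\sigma,gb,\lambda gt)$ for $g\in G$, and let $\lambda\to\infty$. The terms that use the same new atom at every position sum to
$$c\sum_{g\in G}e^{-|y-gb|^2/\sigma^2}. \tag{6}$$
In each of the finitely many other new terms, the argument of $K$ is $\lambda(t^{(r)}_r)_r+O(1)$, where the $t^{(r)}\in Gt\cup\{0\}$ are not all equal. By Lemma B.3 these terms tend to zero uniformly in $y$. Thus the increase of $I$ converges uniformly to (6).

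Moreover, $(gt)_r\ne0$ for all $g$ and $r$. So the functions added to $a_r$ tend to zero uniformly on compact sets of complex $(u_r,y_r)$.

*Exhaustion.* We construct increasing finite $G$-invariant sets of atoms whose residuals $V_j=V-I_j$ have positive infimum, starting from the empty set. Suppose $\delta=\inf V_j>0$. Let $\chi$ be a continuous radial cutoff of compact support, with $0\le\chi\le1$ and $\chi=1$ on $|y|\le j$.

The function $\chi V_j/2$ is uniformly within $\delta/12$ of a finite positive combination of Gaussians. To see this, convolve it with a narrow Gaussian and take a Riemann sum. Averaging over $G$ preserves the error bound and gives a finite sum of functions of the form (6).

Add the corresponding orbits one at a time. Choose each $\lambda$ so large that the further errors total at most $\delta/12$, and the moduli of the functions added to each $a_r$ total at most $2^{-j}$ on the complex ball of radius $j$. Then $|I_{j+1}-I_j-\chi V_j/2|\le\delta/6$. Therefore
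$$V_{j+1}\ge\delta/3\ \text{ everywhere},\qquad V_{j+1}\le\tfrac23V_j\ \text{ on }|y|\le j.$$

The induction continues, and $V_j\to0$ pointwise. The series defining $a_r$ converge locally uniformly in the complex variables, so their sums are entire. They form an equivariant family because the set of atoms is $G$-invariant. Monotone convergence gives the identity. ∎

**Proposition B.5 (Disentangler).** *Let $U(u,y)$ be positive, analytic and $G$-invariant, and let $V(y)=\int U\,du$ be finite and analytic. Then an equivariant analytic diffeomorphism that fixes $y$ carries $U$ to $e^{-q(u)}\prod_ra_r(u_r,y_r)$, with $a_r$ as in Lemma B.4.*

*Proof.* By Lemma B.4, both weights have $u$-integral $V$. Lemma B.1 carries each of them equivariantly to $\gamma(u)V(y)$ while fixing $y$. Compose the first map with the inverse of the second. ∎

### B.4 One level

A *split model* has a splitting $(u_r,y_r)$ of the $m\ge2^d\nu$ coordinates of a patch for each position $r$, and the weight
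$$w=\prod_{\text{offset cells}}U(u,y)\prod_{\text{aligned cells}}A(y).$$
We require $U$ and $A$ to be positive, analytic and $G$-invariant, $\int U\,du$ to be finite and analytic, and $w$ to be integrable at every size. The essential feature is that $A$ does not depend on $u$.

**Proposition B.6 (Closure under one level).** *For every split model there is an analytic equivariant level, independent of $L$, whose latent values are i.i.d. standard normal and independent of the coarse field. The coarse field is again a split model, with weight*
$$w'(x)=\prod_iS(x_i)\prod_j\exp\Big(-q\big((x^{(r)}_{j+r})_{r\in B}\big)\Big). \tag{7}$$
*Here $S$ is an analytic Gaussian mixture on $\mathbb R^m$, and $x_i^{(r)}\in\mathbb R^\nu$, $r\in B$, are disjoint groups of coordinates of $x_i$.*

*Proof.* *Disentangler.* Apply the map of Proposition B.5 to every offset cell. It fixes $y$, so it leaves the factors $A$ unchanged. Regrouping the $a_r$ by aligned cells, the new weight is
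$$\prod_{\text{offset cells}}e^{-q(u)}\prod_{\text{aligned cells}}\Big[A(y)\prod_ra_r(u_r,y_r)\Big].$$

*Decimator.* Let $S_0(u)$ be the integral of the bracket over the $y$-variables of one aligned cell. By (5) and Tonelli's theorem, it is a Gaussian mixture with coefficients in $(0,\infty]$. The total weight is integrable, so $S_0$ is finite almost everywhere. By Lemma B.2 it is finite and analytic. Lemma B.1, with $u$ as the parameter, now carries the bracket to $S_0(u)\gamma(y)$.

The coarse value consists of the groups $x^{(r)}=u_r$ and any $m-2^d\nu$ of the new normal coordinates. The remaining normal coordinates are the latent values. Composing with the inverse Haar transform gives the decimator block map. Patch $r$ of offset cell $j$ lies in aligned cell $j+r$, so the coarse weight is (7) with $S=S_0\otimes\gamma$. It is integrable because total mass is preserved.

*The coarse field is split.* At a coarse patch of position $r$, take $u_r=x^{(r)}$. The variable $x^{(r)}_{j+r}$ is of this kind exactly when all coordinates of $j$ are odd, that is, when $j+B$ is an offset cell. For such $j$, the $q$-factor in (7) is $e^{-q(u)}$ on that cell. Every other $q$-factor is a product of terms in the $y$-variables of two adjacent patches.

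Assign each of these terms to the cell containing its two patches, and assign the factors $S$ to the offset cells. The aligned factor then depends on $y$ only. The offset factor is
$$U'(u,y)=e^{-Q(y)}e^{-q(u)}\prod_rS(u_r,y_r)$$
for a quadratic form $Q$. Its $u$-integral is $e^{-Q(y)}$ times a Gaussian mixture in $y$. This is finite almost everywhere because $w'$ is integrable, so Lemma B.2 makes it finite and analytic.

*Symmetry.* In the symmetric case the bracket is $G$-invariant, so the map from Lemma B.1 is equivariant. Place each $u_r$ in the corner of the coarse patch that it occupied in the aligned cell. Then $G$ acts on the coarse patch as on any $4\times4$ array, and $S$ is invariant. Each $q$-factor in (7) sits on the $4\times4$ block centered at a common corner of four patches. Hence the new cell factors are invariant, and the new $u$ is the central block of its offset cell.

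It remains to match the Haar transform. Both the kept coordinates and the Haar average carry the patch representation of $G$ inside $\mathbb R^{64}$. By complete reducibility, their orthogonal complements are equivalent representations. Identifying these complements by an invertible intertwiner, which may be chosen orthogonal, makes the decimator block map equivariant. ∎

### B.5 Proofs of the main statements

Iterating Proposition B.6 shows that **every split model is fitted at every size**. When one cell remains, its density is positive, analytic and $G$-invariant, and Lemma B.1 without parameters supplies the coarsest block.

*Proof of Theorem 1.* Use the plain case with $k=2$ for (a), and the symmetric case for (b). Let $u$ be the values on the central cube $\Delta$ of side $k$ in an offset cell. Let $U$ collect the factors of $e^{-H}$ supported in that cell. Every remaining factor is a bond between two patches of one aligned cell, and these form $A$.

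All terms meeting $\Delta$ lie inside the offset cell. So $A$ does not involve $u$, and $\int U\,du$ is $Z_\Delta$ times a positive analytic function. By regularity the model is split.

For (a), place $x^{(r)}$ at corner $\mathbf 1-r$ of its patch. Then $x^{(r)}_{j+r}$ sits at site $2j+\mathbf 1+r$, and each bond joining two patches occurs in exactly one of the $q$-factors of (7), as follows. Such a bond, in direction $e_a$, starts at a site whose $a$-th coordinate is odd, so it lies in exactly one cube $2j+\mathbf 1+B$. Conversely, every edge of such a cube joins two patches. Thus (7) is (1) with $\mathcal V_\ell=-\log S$. ∎

*Proof of Theorem 2.* We use $d$ levels to reach a split model. Call a coordinate *spare* if it enters the weight only through its own factor $\gamma$, and *active* otherwise. A factor has *order at most $s$* if it depends only on the patches of a face $i+\{0,1\}^I$, where $I$ is a set of at most $s$ directions.

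*First level.* Take the identity as disentangler. Let $\Delta$ be the central cube of side $2k-2\rho$ in an aligned cell. Every term meeting $\Delta$ lies in the cell. By regularity and Lemma B.1, a block map replaces $e^{-H_\Delta}$ by $\gamma(x_\Delta)Z_\Delta$.

Keep the $b_1\le2d\rho(2k)^{d-1}$ sites outside $\Delta$, and fill the coarse patch with spare coordinates. Apart from these, the coarse weight is a translation-invariant product of positive analytic factors of order at most $d$.

*Lowering the order.* Suppose that the factors have order at most $s$, with $s\ge2$, and that a patch has $b$ active coordinates, with $2^d(b+1)<m$. Let $y_r$ be the active coordinates and $u_r$ one spare coordinate. Let $V(y)$ be the product of the active factors supported in an offset cell.

Proposition B.5 applies to $U=\gamma(u)V(y)$. It replaces these factors by factors of order at most one. The decimator only permutes coordinates. It keeps the $2^d(b+1)$ coordinates now active, together with enough spare ones, and discards the rest.

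A face $i+\{0,1\}^I$ that lies in no offset cell has $i_a$ even for some $a\in I$. In direction $a$ it therefore stays within one aligned cell. So every factor has order at most $s-1$ on the coarse lattice.

*Conclusion.* After $d-1$ such steps the order is at most one. The number of active coordinates per patch is at most $2^{(d+1)(d-1)}b_1$. This is less than $m=k^d$ when $k\ge C_d\rho$, which justifies every step above. Assign each factor to a cell containing it, and let $u_r$ be a spare coordinate, with its factor $\gamma$ assigned to the offset cell. This is a split model. ∎

*Proof of Corollary 3.* Write each hyperbolic cosine in (3) as an average over a spin $s_i=\pm1$. Given the spins, the weight is a product of Gaussian weights, one for each bond and one for each unused component. The pair on a bond has covariance $\frac43\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. Its integral is a constant times $\exp(\frac23\eta^2s_is_j)=\exp(\beta s_is_j)$. This proves integrability and the claim about the spins.

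In each patch, let $u_r$ be the component attached to the bond in direction $\pm e_1$ that lies in the patch's offset cell. Assign the on-site factors to offset cells and each bond to the cell containing it. The aligned factor does not involve $u$, and $\int U\,du$ is a finite sum of exponentials of quadratic polynomials. So the model is split. ∎

## C Proofs for Section 4

### C.1 Causal cones

Fix a hierarchy of size $(k,D)$. A patch of level $\ell$ has as its *footprint* a cube of side $s_\ell=k2^\ell$ in the original lattice. A layer of level $\ell$, or its inverse, spreads dependence by at most $s_\ell$ in the sup norm. Put
$$R=k^d(2D+1)^d,$$
and fix $j$ with $s_j\ge R+1$. Take $L$ large and set $s=(2D+1)s_j$. Since $s_0+\dots+s_{\ell-1}<s_\ell$, we have two locality properties.

- **(C1)** A patch of $x_j$ depends only on the $Ds_j$-neighborhood of its footprint, a cube of side $s$. In the sampling direction, it influences only that cube.
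- **(C2)** For $\ell<j$, the latent values of one cell, and the log-determinant of one block at one cell, depend only on a cube of side at most $(4D+2)s_\ell\le s$. In the sampling direction, those latent values influence only such a cube.

Let $F$ be the level-$j$ footprint at the origin, and let $F^+$ be its $s$-neighborhood. Each cube above either misses $F$ or lies in $F^+$. At most $(2D+1)^d$ patches of $x_j$ have cubes that meet $F$. Collect their values in a continuous map $c(x)\in\mathbb R^R$.

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{R+1}$ to $\mathbb R^R$ takes the same value at some pair of antipodal points.

### C.2 Proof of Theorem 4

Statement 3 clearly implies statement 1. If $J$ has finite support, each $Z_\Delta$ is a Laplace transform in the exterior values. It is finite almost everywhere by integrability on a large torus. Lemma B.2 shows that the model is regular, and Theorem 2 gives statement 3.

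Now assume statement 1. By exact fit, $H(x)$ is a function of $x_j$ plus the squared latent values and log-determinants of the levels below $j$, up to constant coefficients.

Let $\xi$ be supported in $F$ and $\zeta$ outside $F^+$. By (C2), each lower-level term evaluated at $\xi+\zeta$ depends on only one of $\xi$ and $\zeta$. By (C1), $x_j(\xi+\zeta)$ consists of $c(\xi)$ and of values that depend only on $\zeta$. The lower-level terms therefore cancel in
$$H(\xi+\zeta)-H(\xi)-H(\zeta)+H(0)=\langle J_L*\xi,\zeta\rangle,$$
and the right side depends on $\xi$ only through $c(\xi)$.

Restrict $\xi$ to a fixed row of $R+1$ consecutive sites of $F$ in direction $e_1$. There is a unit vector with $c(\xi)=c(-\xi)$, and for it $J_L*\xi=0$ outside $F^+$.

Let $L\to\infty$ along a subsequence on which these unit vectors converge. Since $J_L\to J$ pointwise, the limit $\xi\ne0$ has $J*\xi$ finitely supported. The same argument applies in direction $e_2$.

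Write $\hat J(z)=\sum_iJ(i)z^i$ on the unit torus. We have found nonzero polynomials $P_1(z_1)$ and $P_2(z_2)$ such that $Q_a=P_a\hat J$ is a Laurent polynomial for $a=1,2$. Then $P_2Q_1=P_1Q_2$. The Laurent ring has unique factorization, and $P_1,P_2$ are coprime because they involve different variables. So $P_1$ divides $Q_1$. Thus $\hat J$ agrees almost everywhere with a Laurent polynomial, and $J$ has finite support. ∎

### C.3 Proof of Theorem 5

By Theorem 4 we may assume that $J$ has finite support. Suppose that an exactly fitting hierarchy with bi-Lipschitz block maps exists for a large $L$. Let $Z(x)$ be the vector of all its latent values.

*Removing the Jacobian.* The log-determinants are bounded, so $\langle x,J_L*x\rangle-|Z(x)|^2$ is bounded in $x$. Replacing each block map $T$ by $b\mapsto T(\lambda b)/\lambda$ replaces $Z(x)$ by $Z(\lambda x)/\lambda$.

By the Arzelà–Ascoli theorem, the rescaled block maps and their inverses converge locally uniformly along a sequence $\lambda\to\infty$. The limit is a hierarchy of bi-Lipschitz bijections with the same layout, so (C1) and (C2) hold for it. From now on $Z$ and $c$ refer to this limit, which satisfies
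$$|Z(x)|^2=\langle x,J_L*x\rangle. \tag{8}$$

*Few harmonic fields.* Let $\mathcal H$ be the space of fields with $J_L*x=0$ on $F^+$. Call a latent value of a level below $j$ *near* if its cube of influence meets $F$.

Take $x\in\mathcal H$ and set its near latent values to zero. This changes $x$ by a field $\delta$ supported in $F^+$. The right side of (8) changes by $\langle\delta,J_L*\delta\rangle\ge0$, while the left side decreases by the sum of squares of the near latent values. So those values were already zero.

The restriction $x|_F$ is determined by $c(x)$ and the near latent values. On $\mathcal H$ it is therefore determined by $c(x)$ alone. Suppose that restriction to $F$ were injective on an $(R+1)$-dimensional subspace of $\mathcal H$. Borsuk–Ulam would give a nonzero $x$ in that subspace with $c(x)=c(-x)$, hence $x|_F=-x|_F$, a contradiction. Thus
$$\dim\{x|_F:x\in\mathcal H\}\le R. \tag{9}$$

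*Many harmonic fields.* The Laurent polynomial $\hat J$ is not a monomial and $d\ge2$, so it has infinitely many zeros in $(\mathbb C\setminus\{0\})^d$. Since $J$ is even, each zero $z$ gives a solution $x_i=z^i$ of $J*x=0$ on $\mathbb Z^d$.

Any $R+1$ distinct points admit Lagrange interpolation by polynomials of degree at most $R$. The corresponding exponentials are therefore linearly independent on a cube of side $R+1$, and hence on $F$. Cut off their real and imaginary parts outside the neighborhood of $F^+$ whose width is the range of $J$. For large $L$ these fields belong to $\mathcal H$, and their restrictions to $F$ span a space of dimension at least $R+1$. This contradicts (9). ∎
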